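# The Security Cost of Reliability in Interdependent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the security budget needed to make a cyber-physical system both secure and reliable. The system is an acyclic attack graph with exponential returns on investment, and every redundant route that can carry the service can also carry an attack. We assume that units fail independently with probabilities bounded away from 0 and 1, that each unit serves one asset, and that the units of an asset are identical and share its default vulnerability and stand-alone loss.

Given a loss tolerance $\lambda$ and a failure probability $\delta$, we first determine the least budget over all wirings of redundant units, up to a factor that tends to one as $\delta\to0$, uniformly in the graph. The answer is governed by the Shannon entropy of the investment profile, and replicating assets according to a Shannon code attains it. We then allow arbitrary voting rules and determine the least budget within a factor $2+o(1)$, with a $1+o(1)$ slack in $\lambda$. For a fixed graph whose entry nodes can be funded and have expected stand-alone losses below $\lambda$, this second budget has a finite limit as $\delta\to0$, which we identify. The first budget diverges whenever any investment is needed. The lower bounds rest on a Kraft inequality for arbitrary systems of independently failing units.

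## I. Introduction

Safety-critical cyber-physical systems (CPS) face two kinds of adversity. Components break at random, and operators respond by installing spares. Attackers move from component to component toward a critical asset, and operators respond by hardening the components along the way. These responses conflict, because a spare that can carry the service has to be hardened too.

Attack graph games make the hardening problem precise [1]–[4]. Oruganti, Naghizadeh and Ahmed [1] studied design interventions in such a game, with heterogeneous sensitivities to investment and losses collected along the attack path. On a three-node network they found that *structural* redundancy (a parallel copy) generally raises the equilibrium loss, while *functional* redundancy (copies whose outputs are fused) can lower it.

Reliability, which is the reason for adding redundancy, is not part of their model. This leaves the designer's question open. If the system must work with probability $1-\delta$, how much more must be spent on security, and how much of that can a good architecture avoid?

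### A. Contributions and paper overview

We address this question on arbitrary acyclic attack graphs. Section II defines the admissible architectures. Each asset is implemented by any number of identical, dedicated units, which share its default vulnerability and stand-alone loss. Units fail independently, with probabilities in a fixed compact subinterval of $(0,1)$. In this overview they all fail with probability $q$.

*1) The cost of structural redundancy.* Let $\mathbf L(x)$ be the expected loss of the original graph under an investment profile $x$ of total size $|x|$. Theorem 1 shows that the least budget over **all wirings** of redundant units is

$$
(1+o(1))\min_{x:\ \mathbf L(x)\le\lambda}\ |x|\,\frac{\ln(1/\delta)+H(x/|x|)}{\ln(1/q)},
$$

where $H$ is Shannon entropy. The error term vanishes as $\delta\to0$, uniformly in the graph and its attributes. Plain replication attains the bound, so no arrangement of lanes, cross-links or unevenly hardened spares is asymptotically better.

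*2) The cost of functional redundancy.* Theorem 2 allows arbitrary voting rules, including rules that couple different assets. It determines the least budget within a factor $2+o(1)$, with a $1+o(1)$ slack in the tolerance, again uniformly in the graph. The entropy charge is now paid only on investments that protect an asset's own loss. Investments that protect later assets pay only the factor $1/(1-q)$, the inverse capacity of an erasure channel.

For a fixed graph with fundable entry nodes, Theorem 3 gives the exact rate at which each budget grows with $\ln(1/\delta)$. If the expected stand-alone loss of each entry node is below $\lambda$, the budget with voting converges to an explicit finite value.

*3) A Kraft inequality for arbitrary architectures.* The difficulty is that a general architecture has many overlapping cut sets, and its failure probability must be bounded from below. Section III shows that every reliable architecture nevertheless has effective redundancy levels that obey a form of Kraft's inequality.

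Section IV derives the three theorems, and Section V applies them. Proofs are in the appendices.

### B. Related work

We use the game of [1], which extends [2] and builds on [3], [4]. Laszka et al. [5] combine redundancy, diversity and hardening in a different attack model, prove NP-hardness, and give a heuristic. Redundancy and protection have also been balanced for parallel and voting systems [6], [7], and for credential rules [8]. We know of no earlier lower bound that covers all redundant implementations of a given attack graph.

Several ingredients are classical. Allocating parallel spares under a linear cost is standard [9], and our replication counts are Shannon code lengths [10]. Lemma 3 is a weighted length–width argument in the tradition of Moore and Shannon [11]. Naor and Wool [12] relate load and availability in quorum systems. Logarithmic redundancy is known to be necessary in noisy circuits [13], where the cost is a gate count and the bounds hold up to constants.

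The proof of Lemma 1 uses a weighted second moment with weights obtained by duality. This follows the spirit of Lyons's capacity method [14] and of the duality between covers and spread measures [15], [16]. To our knowledge, the inequality itself is new.

## II. The Security Game Framework

### A. The attack graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed acyclic graph on $n$ assets, with entry nodes $\mathcal V_s$ and target $g$. An *attack path* runs from an entry node to $g$, and every asset lies on one. Asset $v$ has a default compromise probability $p_v\in(0,1]$, a stand-alone loss $L_v\ge0$, and a sensitivity $\kappa_v\ge0$. We take $L_g>0$. An asset with $\kappa_v=0$ cannot be funded.

### B. The security game

The defender invests $x_v\ge0$ in each asset, which lowers its compromise probability to $p_ve^{-\kappa_vx_v}$. The attacker then chooses the path of largest expected loss. For an attack path $P$ and vectors $y,z\ge0$, put

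$$
\ell_P(y,z)=\sum_{v\in P}\omega_{P,v}\exp\Big(-z_v-\sum_{w<v}y_w\Big),\qquad \omega_{P,v}=L_v\prod_{w\le v}p_w, \tag{1}
$$

where the order is that of $P$. Here $z_v$ protects the loss of $v$ itself, and $y_v$ protects the assets after $v$. Each $\ell_P$ is convex and nonincreasing.

Let $\Lambda=\max_P\ell_P$. The loss in [1] is $\mathbf L(x)=\Lambda(\kappa x,\kappa x)$, with products of vectors taken coordinatewise. We fix a tolerance $\lambda>0$ that some $x$ meets, and we assume $\mathbf L(0)>\lambda$.

### C. Redundant architectures

**Definition 1 (Design).** A *design* specifies:

- disjoint, finite, nonempty sets $U_v$ of *units*, one set for each asset;
- an investment $\xi_u\ge0$ in each unit;
- for each attack path $P$, a nonempty family $\mathcal R_P$ of *routes*.

A route for $P=(v_1,\dots,v_m)$ is a sequence of distinct units: a nonempty block from $U_{v_1}$, then a nonempty block from $U_{v_2}$, and so on. The *cost* of the design is $\sum_u\xi_u$. We write $X_v=\sum_{u\in U_v}\xi_u$.

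Routes serve both the operator and the attacker.

*Reliability.* Each unit of $U_v$ fails independently with probability $q_v$. The system *works* if every $\mathcal R_P$ contains a route with no failed unit. A *cut set* is a set of units whose failure stops the system from working.

*Security.* The attacker may follow any route $\rho\in\mathcal R_P$. Let $y_v^\rho$ be $\kappa_v$ times the total investment in the block of $v$. Let $z^\rho_v$ be $\kappa_v$ times the investment in the first unit of that block. The *loss* of the design is the maximum of $\ell_P(y^\rho,z^\rho)$ over all $P$ and $\rho\in\mathcal R_P$.

Thus $L_v$ is incurred once, when the first unit of $v$ is compromised, as in the hybrid intervention of [1]. The factor $p_v$ is also applied once. For identical parallel copies this is exactly the model of [1], and for hybrid copies it agrees with [1] when $p_v=1$. Proposition 1 treats per-unit default probabilities for structural designs.

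**Definition 2 (Structural design).** A design is *structural* if each $\mathcal R_P$ consists of all simple paths from designated start units to designated end units in some directed graph. The edges of this graph stay within an asset or lead to the next asset of $P$. The start units belong to the first asset of $P$, and the end units belong to $g$.

The simplest structural designs are *replicated*. They use $k_v$ units with investment $x_v$ each, and every choice of one unit per asset of $P$ is a route. Such a design has loss $\mathbf L(x)$, cost $\sum_v k_vx_v$, and failure probability at most $\sum_vq_v^{k_v}$. General designs also include voting, in which any sufficiently large set of units forms a block.

A *$(\lambda,\delta)$-design* has loss at most $\lambda$ and failure probability at most $\delta$. Let $B_{\rm all}(\lambda,\delta)$ be the infimum of their costs, and $B_{\rm str}(\lambda,\delta)$ the infimum over the structural ones.

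We assume $q_v\in[q_-,q_+]\subset(0,1)$ and write

$$
K=\ln(1/\delta),\qquad r_v=\ln(1/q_v),\qquad r_-=\ln(1/q_+),\qquad r_+=\ln(1/q_-).
$$

The constants in $O(\cdot)$, and the meaning of "sufficiently small $\delta$", depend **only on $q_-$ and $q_+$**.

**Definition 3 (Entropy cost).** For $x\ne0$, let $W=\sum_vx_v/r_v$ and $\mu_v=x_v/(r_vW)$. Put

$$
C_\delta(x)=W\,\big(K+H(\mu)\big)=\sum_{v:\,x_v>0}\frac{x_v}{r_v}\ln\frac1{\delta\mu_v},
$$

and $C_\delta(0)=0$. Note that

$$
|x|\le r_+C_\delta(x)/K. \tag{2}
$$

## III. Redundancy Levels of an Arbitrary Architecture

We begin with a statement about independent failures that makes no reference to a graph. Write $a(Z)=\sum_{u\in Z}a_u$.

**Lemma 1 (Kraft inequality).** *Let $F$ be a random subset of a finite set $U$ that contains each $u$ independently with probability $q_u\in(0,1)$. Let $0<\theta\le1$, and let $A$ be an event with $\Pr[A]\le\delta<\theta^2$. Call $Z\subseteq U$* critical *if $\Pr[A\mid Z\subseteq F]\ge\theta$. Then there are weights $a_u\in[0,1]$ such that $a(Z)\ge1$ for every critical $Z$, and*

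$$
\sum_{u:\,a_u>0}a_u\,q_u^{1/a_u}\le\frac{\delta}{\theta^2-\delta}. \tag{3}
$$

Intuitively, unit $u$ behaves like one of $1/a_u$ parallel copies. In a replicated design with $a_u=1/k_v$, the left side of (3) is the Kraft sum $\sum_vq_v^{k_v}$. When that sum is small, it equals the failure probability to first order. The lemma says that every architecture obeys essentially the same constraint, however its cut sets overlap.

The next lemma turns these weights into one redundancy level per asset.

**Lemma 2 (Redundancy levels).** *Consider a design with failure probability at most $\delta\le\theta^2/2$, and put $\Gamma=2/\theta^2$. Apply Lemma 1 to the event that the system fails, and let $k_v=1/\max_{u\in U_v}a_u$. Then*

$$
1\le k_v\le|U_v|,\qquad k_v\ge k_0:=\frac{K-\ln\Gamma}{1+r_+}.
$$

*For every nonzero $x\ge0$, with $\bar k=\sum_vk_vx_v/|x|$,*

$$
C_\delta(x)\le\sum_vk_vx_v+\frac{|x|}{r_-}\ln(\Gamma\bar k). \tag{4}
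$$

*In particular, if $\theta\ge1/K$ and $\delta$ is sufficiently small, then $C_\delta(x)\le\big(1+O(\ln K/K)\big)\sum_vk_vx_v$.*

## IV. Network Design Interventions

### A. Structural redundancy

A defense of a structural design can be projected onto the original graph.

**Lemma 3 (Projection).** *Consider a structural design with loss at most $\lambda$. Let $a\ge0$ satisfy $a(Z)\ge1$ for every cut set $Z$. If $x_v\ge\sum_{u\in U_v}a_u\xi_u$ for all $v$, then $\mathbf L(x)\le\lambda$.*

Taking $a_u=1/(f+1)$ settles the deterministic case. Surviving every set of $f$ failures multiplies the least structural budget by exactly $f+1$, and replication attains this.

For random failures, the same argument applied to the smallest cut set yields only the term $\ln(1/\delta)$. Lemma 1 supplies the entropy term. Define

$$
\Phi(\lambda,\delta)=\inf\{C_\delta(x):\mathbf L(x)\le\lambda\}.
$$

**Theorem 1 (Entropy law).** *Let $\delta\le1/2$.*

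*(i) For every $x$ with $\mathbf L(x)\le\lambda$, there is a replicated $(\lambda,\delta)$-design of cost at most $C_\delta(x)+|x|$.*

*(ii) For every structural $(\lambda,\delta)$-design of cost $B$, there is an $x$ with $\mathbf L(x)\le\lambda$, $0<|x|\le B$, and*

$$
B\ge C_\delta(x)-\frac{|x|}{r_-}\ln\frac{2B}{|x|}.
$$

*Consequently, for sufficiently small $\delta$,*

$$
B_{\rm str}(\lambda,\delta)=\Big(1+O\Big(\frac{\ln K}{K}\Big)\Big)\,\Phi(\lambda,\delta).
$$

The ratio $B/|x|$ in (ii) is an average number of copies. The two bounds therefore determine that number up to an additive term of the order of its logarithm.

The theorem extends to designs in which hardware has a price.

**Proposition 1 (Priced units).** *Suppose each unit of $U_v$ also costs $h_v\ge0$. Then Theorem 1 holds for the total cost, with $C_\delta(x+h)$ and $|x+h|$ in place of $C_\delta(x)$ and $|x|$. If $\kappa_vh_v\ge\ln(1/p_v)$ for all $v$, this remains true when every unit of a block has its own default probability $p_v$ and its own loss $L_v$.*

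The last condition says that buying a unit for its default protection is no better than investing its price.

**In summary**, heavily funded assets should receive fewer copies, just as frequent symbols receive shorter codewords. A defense that is spread over many assets is more expensive to make reliable, and rewiring does not remove this cost.

### B. Functional redundancy

Voting forces the attacker through many units of an asset. This protects the later assets, but the asset's own loss is exposed as soon as one unit is compromised. We therefore distinguish two investments: $x_v$ acts before the loss $L_v$ is incurred, and $x'_v$ acts after it. Define

$$
\mathbf L(x,x')=\Lambda\big(\kappa x+(1-q)\kappa x',\ \kappa x\big),
$$

$$
\Psi(\lambda,\delta)=\inf\{C_\delta(x)+|x'|:\mathbf L(x,x')\le\lambda\}.
$$

In the terms of [1], $x'_v$ funds a lossless series node placed after $v$, with sensitivity $(1-q_v)\kappa_v$.

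Two lemmas replace the projection. For $Y,\zeta,t\ge0$, let $z^t_v=\min\{Y_v,\zeta_v/t_v\}$ if $t_v>0$, and $z_v^t=Y_v$ if $t_v=0$.

**Lemma 4 (Removing the best units).** *Consider any $(\lambda,\delta)$-design, and take $k_v$ from Lemma 2 with $\theta<1$. Put*

$$
Y_v=\frac{(1-q_v)\kappa_vX_v}{1-\theta},\qquad \zeta_v=\frac{\kappa_vX_v}{k_v}.
$$

*Then*

$$
\Lambda(Y,z^t)\le\lambda\quad\text{for all }t\ge0\text{ with }|t|\le1. \tag{5}
$$

Intuitively, the design must remain secure after the best $t_vk_v$ units of each asset have failed. The constraint $|t|\le1$ lets us weaken only one asset fully at a time. The next lemma shows that this is enough.

**Lemma 5 (Weakening all assets).** *Let $0<\gamma\le1/2$. If $Y,\zeta\ge0$ satisfy (5) and $\zeta\le\gamma^4Y$, then*

$$
\Lambda\big((1+\gamma)Y,(1+\gamma)\zeta\big)\le(1+5\gamma)\lambda.
$$

**Theorem 2 (Arbitrary architectures).**

*(i) If $\delta\le1/2$ and $\mathbf L(x,x')\le\lambda$, then $B_{\rm all}(\lambda,\delta)\le C_\delta(x)+|x|+|x'|$. This bound is approached by designs that implement each asset as a replicated stage followed by a voting stage.*

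*(ii) For sufficiently small $\delta$, there is an $\varepsilon=O(K^{-1/4})$ such that*

$$
\frac{\Psi((1+\varepsilon)\lambda,\delta)}{2+\varepsilon}\le B_{\rm all}(\lambda,\delta)\le(1+\varepsilon)\,\Psi(\lambda,\delta).
$$

**In summary**, separate votes at each asset are within a factor $2+o(1)$ of every architecture, if a $1+o(1)$ increase in loss is allowed.

### C. The limit of high reliability

For a fixed graph, both the factor 2 and the slack can be removed in the limit. Write $\ln^+=\max\{0,\ln\}$.

**Theorem 3 (Separation).** *Fix $\mathcal G$, its attributes and $\lambda$, and assume $\kappa_s>0$ for every entry node $s$. As $\delta\to0$,*

$$
\frac{B_{\rm str}}{\ln(1/\delta)}\to\min_{\mathbf L(x)\le\lambda}\sum_v\frac{x_v}{r_v}>0,
\qquad
\frac{B_{\rm all}}{\ln(1/\delta)}\to\sum_{s\in\mathcal V_s}\frac{\ln^+(p_sL_s/\lambda)}{\kappa_sr_s}.
$$

*If $p_sL_s<\lambda$ for every entry node, then*

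$$
D:=\min\{|x'|:\mathbf L(0,x')\le\lambda\}
$$

*is finite, $B_{\rm all}\le D$ for every $\delta$, and $B_{\rm all}\to D$.*

The number of units still grows as $\delta\to0$. It is the security budget that stays bounded.

## V. Applications

### A. A single critical asset

Consider the min-cut setting of [4], with investments on nodes. All $p_v$ equal 1, and only the target has a loss. The target cannot be funded, all other assets have sensitivity $\kappa>0$, and $q_v=q$ throughout. Let $m$ be the least number of non-target assets that meet every attack path, and let $b=\ln(L_g/\lambda)/\kappa$. Without a reliability requirement, the optimal budget is $mb$.

Take any feasible $x$, and set $k_v=\log_{1/q}(1/(\delta\mu_v))$ on its support. By the max-flow min-cut theorem, the support contains a node cut $S$ that avoids the target and satisfies

$$
b\sum_{v\in S}k_v\le\sum_vk_vx_v=C_\delta(x).
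$$

Since $\sum_{v\in S}q^{k_v}\le\delta$, convexity gives $\sum_{v\in S}k_v\ge|S|\log_{1/q}(|S|/\delta)$. Funding a minimum cut evenly attains the resulting bound, so $\Phi=mb\log_{1/q}(m/\delta)$. Theorems 1 and 3 now give

$$
B_{\rm str}=(1+o(1))\,mb\,\log_{1/q}\frac m\delta,\qquad \lim_{\delta\to0}B_{\rm all}=\frac{mb}{1-q}.
$$

Neither expression depends on the size of the rest of the graph.

### B. Securing first and replicating afterwards

Let $x^\circ$ minimize $\sum_vx_v/r_v$ subject to $\mathbf L(x)\le\lambda$. This is a convex program of size $O(n+|\mathcal E|)$. With auxiliary variables $\sigma_v$, its constraints are $x\ge0$ and

$$
\kappa_vx_v+\sigma_v\ge\ln\big(p_v(L_v+e^{\sigma_w})\big)\ \ \text{for }(v,w)\in\mathcal E,
$$

$$
\kappa_gx_g+\sigma_g\ge\ln(p_gL_g),\qquad \sigma_s\le\ln\lambda\ \ \text{for }s\in\mathcal V_s.
$$

Because $0\le H\le\ln n$, replicating $x^\circ$ costs at most $(1+(\ln n+r_+)/K)\,\Phi$. This procedure is therefore asymptotically optimal among structural designs when $\ln n=o(K)$.

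In large networks it can be far from optimal. Let a gateway of sensitivity $1/(2N)$ lead to $N$ parallel assets of sensitivity 1, which lead to an unfundable target. Take $p_v=1$, $q_v=q$, $L_g=e\lambda$, and no other losses. Then $x^\circ$ funds the $N$ assets, at entropy cost $N(K+\ln N)/\ln(1/q)$. Funding the gateway has entropy cost $2NK/\ln(1/q)$. The ratio is unbounded in $N$, so a reliability requirement can change where the defender should invest.

### C. Remote attack on a SCADA system

The SCADA case study in [1] has two entry nodes, each with $p_s=0.18$, $L_s=10^4$ and $\kappa_s=1$. The reported optimal loss at budget 5 is $586.67$. Take this value as $\lambda$, and let $q_v=q$. Theorem 3 gives

$$
B_{\rm str}\sim5\log_{1/q}\frac1\delta,\qquad B_{\rm all}\sim2\ln\Big(\frac{1800}{586.67}\Big)\log_{1/q}\frac1\delta,
$$

and the second coefficient is about $2.24$. It comes entirely from the losses on the two entry hosts. If each of those losses were below $\lambda/0.18\approx3259$, then $B_{\rm all}$ would stay bounded as $\delta\to0$.

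## VI. Conclusion and Future Work

For independently failing, dedicated units, we determined the security cost of structural redundancy asymptotically on every acyclic attack graph. With voting, we determined it within a factor $2+o(1)$ and a vanishing slack in the loss, and we found its exact growth rate on each fixed graph with fundable entry nodes.

We do not know whether the logarithmic error in Theorem 1(ii) can be replaced by $O(|x|)$, or what the best constant in Theorem 2 is. We have not given an efficient algorithm that minimizes the entropy cost in general. Correlated failures, and spares pooled among several assets, are outside our model.

## Appendix I. Proofs for Section III

### A. Proof of Lemma 1

The empty set is not critical, since $\delta<\theta^2\le\theta$. Define $\psi_u(a)=q_u^{1/a}$ for $a>0$ and $\psi_u(0)=0$. This function is continuous and strictly increasing. Consider the convex program

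$$
\min_{a\ge0}\ \sum_u\int_0^{a_u}\psi_u(s)\,ds\quad\text{subject to}\quad a(Z)\ge1\ \text{ for all critical }Z.
$$

The all-ones vector is feasible. Truncating coordinates at 1 preserves feasibility and does not raise the objective. Hence there is a minimizer $a\in[0,1]^U$. From now on, write $\psi_u=\psi_u(a_u)$.

The constraints are linear, so the KKT conditions hold. They give multipliers $\nu_Z\ge0$, supported on critical sets with $a(Z)=1$, such that

$$
\sum_{Z\ni u}\nu_Z=\psi_u\quad\text{for every }u. \tag{6}
$$

When $a_u=0$, the KKT conditions give only an inequality, but its right side is zero, so equality holds. In particular, sets with $\nu_Z>0$ contain only units with $a_u>0$. By (6),

$$
M:=\sum_Z\nu_Z=\sum_Z\nu_Z\,a(Z)=\sum_ua_u\psi_u .
$$

Thus $M$ is the left side of (3).

Let $q(Z)=\prod_{u\in Z}q_u$, and define the random variable

$$
T=\sum_Z\nu_Z\,\frac{\mathbf 1[Z\subseteq F]}{q(Z)}.
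$$

Then

$$
\mathbb E[T\mathbf 1_A]=\sum_Z\nu_Z\Pr[A\mid Z\subseteq F]\ge\theta M,
\qquad
\mathbb E[T^2]=\sum_{Z,Z'}\frac{\nu_Z\nu_{Z'}}{q(Z\cap Z')}.
$$

Suppose $\nu_Z\nu_{Z'}>0$, and let $I=Z\cap Z'$. Then $a(I)\le1$, and $q_u=\psi_u^{a_u}$ for $u\in I$. The weighted arithmetic–geometric mean inequality gives

$$
\frac1{q(I)}=1^{1-a(I)}\prod_{u\in I}\Big(\frac1{\psi_u}\Big)^{a_u}\le1+\sum_{u\in I}\frac{a_u}{\psi_u}.
$$

Summing over $Z,Z'$ and using (6),

$$
\mathbb E[T^2]\le M^2+\sum_{u:\,a_u>0}\frac{a_u}{\psi_u}\,\psi_u^2=M^2+M.
$$

By Cauchy–Schwarz, $\theta^2M^2\le\delta(M^2+M)$. Hence $M\le\delta/(\theta^2-\delta)$. ∎

### B. Proof of Lemma 2

Each $U_v$ is a cut set and is therefore critical. So $a(U_v)\ge1$, which together with $a_u\le1$ gives $1\le k_v\le|U_v|$. Keeping in (3) one unit of largest weight from each asset gives

$$
\sum_v\frac{q_v^{k_v}}{k_v}\le\Gamma\delta. \tag{7}
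$$

A single term of (7) gives $r_vk_v+\ln k_v\ge K-\ln\Gamma$. Since $\ln k_v\le k_v$, we get $k_v\ge k_0$.

Take $W$ and $\mu$ from Definition 3. The log-sum inequality and (7) give

$$
\sum_v\mu_v\ln\frac{\mu_v}{q_v^{k_v}/k_v}\ge\ln\frac1{\Gamma\delta},
$$

that is,

$$
K+H(\mu)\le\sum_v\mu_v\big(r_vk_v+\ln(\Gamma k_v)\big).
$$

Multiplying by $W$,

$$
C_\delta(x)\le\sum_vk_vx_v+\sum_v\frac{x_v}{r_v}\ln(\Gamma k_v).
$$

The logarithms are nonnegative and $r_v\ge r_-$, so Jensen's inequality yields (4).

The right side of (4) equals

$$
\Big(1+\frac{\ln(\Gamma\bar k)}{r_-\bar k}\Big)\sum_vk_vx_v.
$$

If $\theta\ge1/K$, then $\Gamma\le2K^2$ and $\bar k\ge k_0=\Omega(K)$. The function $k\mapsto\ln(\Gamma k)/k$ decreases once $\Gamma k\ge e$. This proves the last claim. ∎

## Appendix II. Proofs for Section IV

### A. Proof of Lemma 3

Fix $P$, and give each unit $u$ capacity $a_u$ in the directed graph that defines $\mathcal R_P$. A set of units that meets every route in $\mathcal R_P$ is a cut set, so its capacity is at least 1.

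By the max-flow min-cut theorem with vertex capacities, there is a flow of value 1 from the start units to the end units. Decompose it into simple paths and discard any cycles. This gives a random route $\rho\in\mathcal R_P$ with $\Pr[u\in\rho]\le a_u$ for all $u$. Therefore

$$
\mathbb Ez_v^\rho\le\mathbb Ey_v^\rho\le\kappa_v\sum_{u\in U_v}a_u\xi_u\le\kappa_vx_v .
$$

Since $\ell_P$ is nonincreasing and convex,

$$
\ell_P(\kappa x,\kappa x)\le\ell_P(\mathbb Ey^\rho,\mathbb Ez^\rho)\le\mathbb E\,\ell_P(y^\rho,z^\rho)\le\lambda .
$$

This holds for every $P$. ∎

### B. Proof of Theorem 1

(i) For $x_v>0$, take

$$
k_v=\Big\lfloor\frac1{r_v}\ln\frac1{\delta\mu_v}\Big\rfloor+1.
$$

Then $q_v^{k_v}<\delta\mu_v$. Give the unfunded assets enough copies that $\sum_vq_v^{k_v}<\delta$. The replicated design has loss $\mathbf L(x)$ and cost at most $C_\delta(x)+|x|$.

(ii) Apply Lemma 2 with $\theta=1$, so that $\Gamma=2$ and every cut set is critical. Put $x_v=X_v/k_v$. Since $a_u\le1/k_v$ on $U_v$, Lemma 3 gives $\mathbf L(x)\le\lambda$. In particular $x\neq0$. Moreover, $\sum_vk_vx_v=B\ge|x|$. Inequality (4) is now the claimed bound.

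Finally, (i) and (2) give $B_{\rm str}\le(1+r_+/K)\Phi$. The last claim of Lemma 2, applied to the $x$ of (ii), gives $\Phi\le(1+O(\ln K/K))B_{\rm str}$. ∎

### C. Proof of Proposition 1

For the upper bound, choose the replication counts using $x+h$ in place of $x$. Blocks have one unit each, so the two conventions agree.

For the lower bound, put $d_v=0$ under the convention of Section II. Under the per-unit convention, put $d_v=\ln(1/p_v)/\kappa_v$, read as 0 when $p_v=1$. In both cases $d_v\le h_v$.

If a block has $j_v$ units, its default probabilities add $\kappa_vd_v(j_v-1)$ to $y^\rho_v$. Any additional stand-alone losses only increase the loss of the route. Take $a$ and $k$ as in the proof of Theorem 1(ii). The random route of Lemma 3 then has $\mathbb Ej_v\le|U_v|/k_v$. So the proof of that lemma shows that $\mathbf L(x)\le\lambda$ for

$$
x_v=\frac{X_v+(|U_v|-k_v)\,d_v}{k_v}\ge0.
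$$

Also $k_v(x_v+h_v)\le X_v+|U_v|h_v$, so $\sum_vk_v(x_v+h_v)$ is at most the total cost. Apply Lemma 2 to $x+h$. The right side of (4) increases with $\sum_vk_v(x_v+h_v)$, so the bounds follow as before. ∎

### D. Proof of Lemma 4

For each $v$ with $t_v>0$, put into $Z$ all units $u\in U_v$ with $\xi_u>X_v/(t_vk_v)$. There are fewer than $t_vk_v$ of them, and each has weight at most $1/k_v$. Hence $a(Z)<1$, and $Z$ is not critical.

Let $F$ be the set of failed units, and let $\mathcal W$ be the event that $Z\subseteq F$ and the system works. Then

$$
\Pr[\mathcal W\mid Z\subseteq F]>1-\theta.
$$

Let $Q_v=\kappa_v\sum_{u\in U_v\setminus F}\xi_u$. Independence gives $\mathbb E[Q_v\mid Z\subseteq F]\le(1-q_v)\kappa_vX_v$. Since $Q_v\ge0$, it follows that $\mathbb E[Q_v\mid\mathcal W]\le Y_v$.

Fix $P$. For each outcome in $\mathcal W$, choose a route $\rho\in\mathcal R_P$ with no failed unit. Then $z_v^\rho\le y^\rho_v\le Q_v$. The route avoids $Z$, so also $z_v^\rho\le\zeta_v/t_v$ when $t_v>0$. Thus, for all $v\in P$,

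$$
\mathbb E[y^\rho_v\mid\mathcal W]\le Y_v,\qquad \mathbb E[z^\rho_v\mid\mathcal W]\le z^t_v .
$$

Every route has loss at most $\lambda$. Monotonicity and Jensen's inequality give $\ell_P(Y,z^t)\le\lambda$. ∎

### E. Proof of Lemma 5

Fix $P$. Put $\tau=\gamma^{-2}$ and $S_v=\sum_{w<v}Y_w$, with the sum taken along $P$. We must bound $\sum_{v\in P}T_v$, where

$$
T_v=\omega_{P,v}\exp\big(-(1+\gamma)(S_v+\zeta_v)\big).
$$

Divide the assets of $P$ into four classes, and choose $t$ as follows, with $t_v=0$ off $P$.

| Class | Condition | $t_v$ |
|---|---|---|
| 1 | $S_v+Y_v\le\tau$ | $\gamma Y_v/((1+\gamma)\tau)$ |
| 2 | $S_v\le\tau<S_v+Y_v$ | $1/(1+\gamma)$ |
| 3 | $S_v>\tau$ and $Y_v\le\gamma S_v$ | $0$ |
| 4 | $S_v>\tau$ and $Y_v>\gamma S_v$ | $0$ |

Class 1 is an initial segment of $P$ on which the $Y_v$ sum to at most $\tau$. Class 2 has at most one member. Hence $|t|\le1$. For this $t$:

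- In class 1, $z_v^t\le(1+\gamma)\tau\gamma^4/\gamma\le2\gamma$. (If $Y_v=0$, then $z_v^t=0$.)
- In class 2, $z_v^t\le(1+\gamma)\zeta_v$.
- In class 3, $z_v^t=Y_v\le\gamma S_v$.

In all three cases,

$$
S_v+z_v^t\le(1+\gamma)(S_v+\zeta_v)+2\gamma.
$$

By (5), classes 1–3 together contribute at most $e^{2\gamma}\lambda$.

For $v$ in class 4, apply (5) with $t$ equal to the indicator of $v$. This gives $\omega_{P,v}e^{-S_v-\zeta_v}\le\lambda$, so $T_v\le\lambda e^{-\gamma S_v}$.

Each member of class 4 multiplies the running sum $S$ by more than $1+\gamma$. Number these members $j=0,1,\dots$ along $P$. Member $j$ has

$$
\gamma S_v\ge\gamma\tau(1+\gamma)^j\ge1/\gamma+j.
$$

So class 4 contributes at most $\lambda e^{-1/\gamma}/(1-e^{-1})\le\gamma\lambda$. The total is at most $(e^{2\gamma}+\gamma)\lambda\le(1+5\gamma)\lambda$. ∎

### F. Proof of Theorem 2

(i) Fix $\eta>0$. The first stage of each asset is replicated as in Theorem 1(i). These stages cost at most $C_\delta(x)+|x|$ in total. The probability that some first stage has no surviving unit is strictly less than $\delta$. If $x=0$, this is achieved with enough unfunded copies.

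Give asset $v$ a second stage of $N$ units, each with investment $(1+\eta)x'_v/N$. A block consists of any one first-stage unit, followed by any $\lceil(1-q_v)N/(1+\eta)\rceil$ second-stage units in any order. Every route satisfies

$$
z_v^\rho=\kappa_vx_v,\qquad y_v^\rho\ge\kappa_vx_v+(1-q_v)\kappa_vx'_v .
$$

So the loss is at most $\mathbf L(x,x')\le\lambda$.

By the law of large numbers, the probability that some second stage has too few survivors tends to zero as $N\to\infty$. For large $N$ we obtain a $(\lambda,\delta)$-design of cost at most $C_\delta(x)+|x|+(1+\eta)|x'|$. Let $\eta\to0$.

(ii) The upper bound follows from (i) and (2).

For the lower bound, take a $(\lambda,\delta)$-design of cost $B$. Set $\theta=1/K$, so that $\delta\le\theta^2/2$ for sufficiently small $\delta$. Take $k_v$, $Y$ and $\zeta$ from Lemmas 2 and 4, and let

$$
\gamma=\big((1-q_+)k_0\big)^{-1/4}=O(K^{-1/4}).
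$$

Then $\zeta\le\gamma^4Y$, and $\gamma\le1/2$ for sufficiently small $\delta$. Define

$$
x_v=\frac{(1+\gamma)X_v}{k_v},\qquad x'_v=\frac{(1+\gamma)X_v}{1-\theta}.
$$

We have $\kappa x=(1+\gamma)\zeta$ and $(1-q)\kappa x'=(1+\gamma)Y$. By monotonicity and Lemmas 4 and 5,

$$
\mathbf L(x,x')\le\Lambda\big((1+\gamma)Y,(1+\gamma)\zeta\big)\le(1+5\gamma)\lambda.
$$

Lemma 2 gives $C_\delta(x)\le(1+O(\ln K/K))(1+\gamma)B$, and $|x'|=(1+\gamma)B/(1-1/K)$. Hence

$$
\Psi((1+5\gamma)\lambda,\delta)\le\big(2+O(K^{-1/4})\big)B.
$$

Since $\Psi$ is nonincreasing in its first argument, the claim follows. ∎

### G. Proof of Theorem 3

*Structural designs.* The first limit follows from Theorem 1 and $0\le H(\mu)\le\ln n$. It is positive because $\mathbf L(0)>\lambda$ and $\mathbf L$ is continuous.

*Growth rate for all designs.* Let $s$ be an entry node with $p_sL_s>\lambda$. In a $(\lambda,\delta)$-design, every route of a path starting at $s$ must begin with a unit whose investment is at least $\ln(p_sL_s/\lambda)/\kappa_s$. The units of $U_s$ with this much investment therefore form a cut set. Their joint failure has probability at most $\delta$, so there are at least $K/r_s$ of them. Summing over $s$ gives the lower bound.

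For the upper bound, fix $\eta>0$. Put $x_s=(\ln^+(p_sL_s/\lambda)+\eta)/\kappa_s$ on the entry nodes, and $x_v=0$ elsewhere. The first term of every path is then at most $\lambda e^{-\eta}$. All later terms tend to zero as $x'$ grows on the entry nodes. So $\mathbf L(x,x')\le\lambda$ for some $x'$ that does not depend on $\delta$. Theorem 2(i) gives

$$
\limsup_{\delta\to0}\frac{B_{\rm all}}K\le\sum_s\frac{x_s}{r_s}.
$$

Let $\eta\to0$.

*The finite limit.* Suppose $p_sL_s<\lambda$ for all entry nodes. The preceding argument works with $x=0$, so $D<\infty$. Theorem 2(i) gives $B_{\rm all}\le D$ for $\delta\le1/2$, and hence for every $\delta$.

Conversely, choose $(\lambda,\delta_j)$-designs with $\delta_j\to0$ whose costs tend to $\liminf_{\delta\to0}B_{\rm all}$. Their vectors $X$ are bounded, so we may assume that they converge to some $X^*$. Apply Lemma 4 with $\theta=1/K$ and $t_v=1/n$. By monotonicity,

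$$
\Lambda(Y,n\zeta)\le\lambda.
$$

Along the sequence, $k_0\to\infty$ and $\theta\to0$. Therefore $\zeta\to0$ and $Y\to(1-q)\kappa X^*$. By continuity, $\mathbf L(0,X^*)\le\lambda$, and so

$$
\liminf_{\delta\to0}B_{\rm all}=|X^*|\ge D. \qquad ∎
$$
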